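# Lack of Stable Equilibria Implies Limit Cycles, for Suitable Inputs and Time Constants, in Almost Every Linear-Threshold Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rate models with more than two nodes, oscillations are commonly inferred from the lack of stable equilibria, because no general theorem provides a periodic orbit. We prove that this inference is correct as a statement about the synaptic matrix. Fix the saturation levels of a bounded linear-threshold network of any size. For Lebesgue-almost every synaptic matrix, with or without self-couplings, if the network lacks stable equilibria for some input and time constants, then it has an exponentially stable limit cycle for an open set of inputs and time constants. No weight is changed. The new input and time constants generally differ from the original ones, the time constants may be unequal, and only some of the nodes need oscillate. As a consequence, almost every pairwise unstable inhibitory network with a valid cycle has a stable limit cycle for suitable inputs and time constants.

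## 1 Introduction

A basic task in the theory of brain rhythms is to decide from the connectivity of a circuit whether it can oscillate. For two populations, Poincaré–Bendixson theory largely reduces this task to the study of equilibria. Larger circuits admit no such reduction. Nozari, Planas and Cortés [1] therefore adopted the *lack of stable equilibria* (LoSE) as a stand-in for oscillation in linear-threshold networks. They characterized it for several architectures and supported it with simulations. This leaves open whether a synaptic matrix that can lose all its stable equilibria can generate a periodic rhythm at all. We show that almost every such matrix can, in every dimension.

*Literature Review:* LoSE remains the working criterion in the survey [2]. Related work excludes stable equilibria for inhibitory networks built on oriented graphs without sinks [3] and studies cycles with an odd number of inhibitory nodes [4]. Existence proofs for periodic orbits rely on special structure. They cover particular three-node and cyclically symmetric networks [5], three-dimensional competitive systems [6], monotone cyclic feedback systems [7], and step-function networks with a cyclic attractor [8].

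General dynamical principles do not close the gap. Smooth flows on compact manifolds can have neither equilibria nor periodic orbits [9], and the closing lemma [10] uses perturbations that leave the model class. In the other direction, a stable equilibrium does not rule out a limit cycle [11].

We borrow four ideas:

- Relaxation oscillations are obtained from closed singular orbits, with two or more time scales, in [12, 13].
- Nested positive minors yield stability under separated time scales [14].
- Loss of D-stability is used as a source of Hopf bifurcations in [15].
- Limit cycles born from a linear center are found through closing equations in [16], in dimension three.

The main new step is to show that, for generic weights and with no structural hypothesis, one of these two routes to a limit cycle must be available.

*Statement of Contributions:* Our main result is Theorem 5.1. For fixed saturation levels and almost every synaptic matrix, LoSE at one choice of input and time constants implies a stable limit cycle for an open set of other choices. It rests on three results:

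1. Closed singular orbits of a network with one time scale per node persist as stable limit cycles (Proposition 3.3).
2. For almost every matrix, either a subnetwork has such an orbit, or almost every input admits an equilibrium with nested positive minors (Proposition 3.4).
3. For almost every matrix, if such an equilibrium fails to be stable for some time constants, then suitable inputs and time constants produce a stable limit cycle (Theorem 4.3).

We apply the first two results to the valid-cycle criterion of [1].

## 2 Problem Formulation

Consider $N$ nodes with dynamics

$$T\dot x=f(x),\qquad f(x)=-x+[h(x)]_0^m,\qquad h(x)=Wx+u. \tag{1}$$

Here $W$ is the synaptic matrix, $u$ is the input, and $[\cdot]_0^m$ clips coordinate $i$ to $[0,m_i]$, where $0<m_i<\infty$. The matrix $T=\mathrm{diag}(\tau_1,\dots,\tau_N)$ contains positive time constants, as in [1, Section 4].

We write $[k]=\{1,\dots,k\}$. The $i$th row of $W$ is $W_i$, a block is $W_{IJ}$, and the principal submatrix on $S$ is $W[S]$. We set $A=I-W$. A P-matrix is one whose principal minors are all positive.

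Throughout, we fix $m$ and a possibly empty set $Z\subseteq[N]$ of nodes without self-coupling. "Almost every $W$" refers to Lebesgue measure on

$$\mathcal W=\{W\in\mathbb R^{N\times N}: w_{ii}=0\text{ for }i\in Z\}.$$

The matrices obeying Dale's law with prescribed cell types form an orthant of $\mathcal W$, so our results hold for almost all of them as well. Except in the hypothesis of Corollary 5.3, we assume that the principal minors of $A$ are nonzero, which is true for almost every $W$.

The *walls* of node $i$ are the sets $\{h_i=0\}$ and $\{h_i=m_i\}$. They divide $\mathbb R^N$ into closed regions $\Omega_\sigma$, where $\sigma\in\{0,\ell,\mathrm s\}^N$ records whether each node is inactive, linear or saturated. Let $L(\sigma)$ be the set of linear nodes, let $\Sigma_\sigma$ be its diagonal indicator matrix, and put $M_\sigma=I-\Sigma_\sigma W$. Then

$$f(x)=-M_\sigma(x-x^*_\sigma)\qquad\text{on }\Omega_\sigma .$$

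The *equilibrium candidate* $x^*_\sigma$ is affine in $u$. It does not depend on row $i$ of $(W,u)$ when $i\notin L(\sigma)$.

**Definition 2.1** ***(LoSE).*** The network lacks stable equilibria if there is no $\sigma$ such that $x^*_\sigma\in\Omega_\sigma$ and $-T^{-1}M_\sigma$ is Hurwitz.

This is the condition verified in [1], and it is open in $u$. When no equilibrium lies on a wall, it says exactly that no equilibrium is asymptotically stable.

**Definition 2.2** ***(Stable limit cycle).*** A stable limit cycle is a nonconstant periodic orbit that meets the walls transversally, one at a time, and whose nontrivial Floquet multipliers lie in the open unit disc.

The return map of such an orbit is smooth in the state and the parameters. The orbit therefore attracts exponentially and persists under small changes of $(T,W,u,m)$. Since $f$ is continuous, its monodromy matrix is the product of the matrix exponentials of the regions it visits.

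**Problem 1.** Suppose that (1) has LoSE for some $(T,u)$. Does the network with the same $W$ and $m$ have a stable limit cycle for some $(T,u)$?

It suffices to find the cycle in a subnetwork with matrix $W[S]$. Sufficiently negative inputs keep the other nodes inactive near the cycle, and these nodes only add multipliers $e^{-P/\tau_i}<1$, where $P$ is the period.

## 3 Limit Cycles from Separated Time Scales

Here we consider a network of $n$ nodes with $\tau_k=\varepsilon^{-k}$ and let $\varepsilon\to0$. Node 1 is the fastest.

### 3.1 Singular Orbits

Let $d_k(\sigma)=\det A[L(\sigma)\cap[k]]$ be the $k$th leading principal minor of $M_\sigma$. Put $d_0=1$ and $\pi_k=d_k/d_{k-1}$. We call $\sigma$ *$k$-stable* if $\pi_1,\dots,\pi_k>0$.

Let $\rho_k(\sigma)$ be the unique vector such that

$$(\rho_k)_k=1,\qquad(\rho_k)_i=0\ \ (i>k),\qquad(M_\sigma\rho_k)_i=0\ \ (i<k).$$

Then $(M_\sigma\rho_k)_k=\pi_k$. In $\Omega_\sigma$ we use coordinates $c_i$ defined by $x=x^*_\sigma+\sum_i c_i\rho_i(\sigma)$. We have $f_1=\dots=f_{k-1}=0$ exactly when $c_1=\dots=c_{k-1}=0$, and in that case $f_k=-\pi_kc_k$.

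**Lemma 3.1** ***(Crossing a wall).*** Let $\sigma,\sigma'$ be adjacent across a wall of node $j$, and let $\nu=\pm W_j$.

(i) Let $v$ be a multiple of $\rho_k(\sigma)$ and write $v=\sum_{i\le k}b_i\rho_i(\sigma')$. Then, for $0\le a<k$,

$$\sum_{i>a}b_i\,\nu\rho_i(\sigma')=(\nu v)\,\frac{d_a(\sigma)}{d_a(\sigma')}.$$

(ii) If $\pi_r(\sigma)\ne\pi_r(\sigma')$, then $\nu\rho_r(\sigma')\ne0$.

*Proof.* Choose the sign of $\nu$ so that $M_{\sigma'}=M_\sigma+e_j\nu$.

For (i), put $v'=\sum_{i>a}b_i\rho_i(\sigma')$. The vector $v'-v$ is supported on $[a]$, and both $M_{\sigma'}v'$ and $M_\sigma v$ vanish on $[a]$. Let $\hat M,\hat e_j,\hat\nu$ be the restrictions of $M_\sigma,e_j,\nu$ to $[a]$. Then $v'-v=-(\nu v')\hat M^{-1}\hat e_j$ on $[a]$, so

$$\nu v=(\nu v')\,(1+\hat\nu\hat M^{-1}\hat e_j).$$

By the matrix determinant lemma, the last factor equals $d_a(\sigma')/d_a(\sigma)$.

For (ii), if $\nu\rho_r(\sigma')=0$, then $M_\sigma\rho_r(\sigma')=M_{\sigma'}\rho_r(\sigma')$. Hence $\rho_r$ and $\pi_r$ are the same in both regions. ∎

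**Definition 3.2** ***(Singular orbits and cycles).*** A *leg of level $k$* is a directed segment in a $(k-1)$-stable region on which $c_1=\dots=c_{k-1}=0$ and only $c_k$ varies. This coordinate moves towards $0$ if $\pi_k>0$ and away from $0$ if $\pi_k<0$. The leg ends as soon as it reaches a wall or, if $\pi_k>0$, as soon as $c_k=0$.

A *singular orbit* is a sequence of legs joined by two rules.

- **(R)** Suppose a leg of level $k$ ends off the walls. If $k<n$, the next leg has level $k+1$ in the same region. It has length zero if $c_{k+1}=0$ and $\pi_{k+1}>0$. If $k=n$, the orbit *stops*, at an equilibrium in an $n$-stable region.
- **(C)** Suppose a leg of level $k$ ends at a point $q$ on exactly one wall, with $f_k(q)\neq0$. Let $\sigma'$ be the region across the wall. If $\sigma'$ is $(k-1)$-stable, the next leg has level $k$ in $\sigma'$. Otherwise the orbit *jumps into $\sigma'$*: the next leg has the least level $r$ with $\pi_r(\sigma')<0$, and its direction is whichever of $\pm\rho_r(\sigma')$ points into $\Omega_{\sigma'}$.

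A *singular cycle* is a periodic singular orbit that contains a leg of level $n$.

By Lemma 3.1(i) with $a=k-1$, the first alternative in (C) does enter $\Omega_{\sigma'}$. By Lemma 3.1(ii), the direction of a jump is well defined. Along a leg of level $k$, the coordinate $x_k$ moves with the sign of $f_k$. Legs are therefore bounded, since $f_k>0$ for $x_k<0$ and $f_k<0$ for $x_k>m_k$.

The rules fail to define a continuation in exactly three situations:

- a leg ends on two or more walls;
- a leg of level $k$ ends on a wall with $f_k=0$;
- rule (R) calls for a leg with $c_{k+1}=0$ and $\pi_{k+1}<0$.

A finite orbit that avoids these situations depends continuously on $u$ and on its first leg, with the same sequence of regions and levels. Indeed, walls are met transversally, and legs of length zero become short legs away from the walls.

### 3.2 From Singular Cycles to Limit Cycles

**Proposition 3.3** ***(Persistence of singular cycles).*** If $(W,u)$ has a singular cycle, then (1) with $\tau_k=\varepsilon^{-k}$ has a stable limit cycle for all small $\varepsilon>0$.

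*Proof.* All asymptotics refer to $\varepsilon\to0$, and $\alpha$ denotes a positive constant.

*Step 1: Spectrum.* In each region, $-T^{-1}M_\sigma$ has real eigenpairs

$$\mu_k=-\varepsilon^k(\pi_k+o(1)),\qquad\rho_k^\varepsilon=\rho_k+o(1),\qquad k\in[n]. \tag{2}$$

To see this, write $\mu=-\varepsilon^k\pi$ and normalize the $k$th entry of the eigenvector $v$ to 1. The eigenvalue equations are $(M_\sigma v)_i=\varepsilon^{k-i}\pi v_i$ for $i\le k$ and $\pi v_i=\varepsilon^{i-k}(M_\sigma v)_i$ for $i>k$. At $\varepsilon=0$, the pair $(\pi_k,\rho_k)$ is a nondegenerate solution, so the implicit function theorem gives (2).

*Step 2: Passage through one region.* Let a leg of level $k$ in $\sigma$ end at the wall point $q$. We say that a family of trajectories, indexed by $\varepsilon$, *arrives correctly* at $q$ if it hits the wall at $q+o(1)$ with velocity

$$\varepsilon^k(v+o(1)),\qquad v=f_k(q)\rho_k(\sigma).$$

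We show that such a family remains in the next region $\sigma'$ until it arrives correctly at the next wall point $q'$ of the cycle.

From here on, $\rho_i,\mu_i,c_i$ refer to $\sigma'$. Orient $\nu=\pm W_j$ so that $\nu v>0$. Let $r\le k$ be the level of the first leg in $\sigma'$. Measuring time from the crossing, the trajectory in $\sigma'$ is

$$x(t)=x^*_{\sigma'}+\sum_i z_ie^{\mu_it}\rho_i^\varepsilon. \tag{3}$$

The entry position gives $z_i=c_i(q)+o(1)$, where $c_i(q)=0$ for $i<k$. The entry velocity gives

$$z_i\mu_i=\varepsilon^k(b_i+o(1))\qquad(i\le k), \tag{4}$$

with $b_i$ as in Lemma 3.1.

Put $\beta_i=b_i\nu\rho_i$ and $S_a=\sum_{a<i\le k}\beta_i$. By Lemma 3.1(i), $S_0,\dots,S_{r-1}$ are positive. If $r<k$, then $S_r<0$, and hence $\beta_r=S_{r-1}-S_r>0$.

Let $E_i=e^{\mu_it}$. For $t=O(\varepsilon^{-r}\log(1/\varepsilon))$ we have $E_i=1+o(1)$ for $i>r$. Thus (3) and (4) give

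$$\varepsilon^{-k}\nu\dot x(t)=\Big(S_{r-1}+\sum_{i<r}\beta_iE_i\Big)+\beta_r(E_r-1)+o(1+E_r). \tag{5}$$

Since $0\le E_1\le\dots\le E_{r-1}\le1$, summation by parts shows that the first bracket is a convex combination of $S_0,\dots,S_{r-1}$. It is therefore bounded below by a positive constant. We distinguish two cases.

If $r=k$, then (5) is positive for $t\le\eta\varepsilon^{-k}$ with $\eta>0$ small and fixed. The trajectory thus moves a fixed distance from the wall without recrossing it. By (3), it follows the first leg within $o(1)$.

If $r<k$, then (4) shows that $z_r$ has the sign of $b_r$ and is of exact order $\varepsilon^{k-r}$. This mode reaches order one after a time of order $\varepsilon^{-r}\log(1/\varepsilon)$. On that time range, (5) is positive and

$$x(t)=q+z_re^{\mu_rt}\rho_r+o(1).$$

Since $\beta_r>0$, this is the jump prescribed by (C).

Now suppose that a leg of level $i$ in $\sigma'$ ends off the walls. By the time $\varepsilon^{-i-1/2}$, modes $1,\dots,i$ have decayed and the higher modes have moved by $o(1)$. On the scale $\varepsilon^{-i-1}$, formula (3) then traces the leg prescribed by (R). A leg of length zero corresponds to a stable mode of size $o(1)$. So the trajectory follows all the legs in $\sigma'$ within $o(1)$, and it meets no wall before it approaches $q'$.

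Let $k'$ be the level of the leg ending at $q'$. Near $q'$ we have $t\ge\alpha\varepsilon^{-k'}$. The modes below $k'$ are stable and contribute $O(e^{-\alpha/\varepsilon})$ to the velocity. Those above $k'$ contribute $O(\varepsilon^{k'+1})$. The trajectory therefore crosses the wall transversally at $q'+o(1)$, with velocity $\varepsilon^{k'}(f_{k'}(q')\rho_{k'}+o(1))$, as claimed.

During the passage, every $E_i$ is bounded, except that $E_r=O(\varepsilon^{r-k})$ in a jump. The matrix exponential of the passage thus has norm $O(\varepsilon^{-n})$.

*Step 3: The return map.* Take a point in the relative interior of a leg of level $n$, in a region $\sigma$, and consider the section $\{x_n=\text{const}\}$ through it. Let $p_\varepsilon$ be the point where the line $x^*_\sigma+\mathbb R\rho_n^\varepsilon$ meets the section. Let $D_\varepsilon$ be the closed ball of radius $\varepsilon$ about $p_\varepsilon$ in the section.

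Since $\sigma$ is $(n-1)$-stable, every family starting in $D_\varepsilon$ arrives correctly at the end of this leg. By Step 2, it goes around the cycle. Before returning to the section it spends a time at least $\alpha\varepsilon^{-n}$ in $\sigma$, so it returns within $O(e^{-\alpha/\varepsilon})$ of $p_\varepsilon$. The family was arbitrary, so for small $\varepsilon$ the return map sends all of $D_\varepsilon$ into itself. It is continuous because all crossings are transversal. Brouwer's theorem gives a periodic orbit.

The monodromy matrix $\Phi$ of this orbit is a product of a fixed number of factors of norm $O(\varepsilon^{-n})$. The last factor is a bounded rank-one matrix plus $O(e^{-\alpha/\varepsilon})$. Hence the second exterior power of $\Phi$ tends to zero. Since one multiplier equals 1, all the others tend to zero. ∎

### 3.3 Existence of Singular Cycles

A singular orbit that never stops should eventually repeat. The difficulty is that jumps occur at special values of the slow variables, where the faster subnetwork does not have a generic input. We handle this by an induction over those special inputs.

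Let $\mathcal N_k$ be the subnetwork on $[k]$, with an arbitrary input $u\in\mathbb R^k$. Call $W$ *cycle-free* if none of $\mathcal N_1,\dots,\mathcal N_N$ has a singular cycle for any input.

A *fold* of $\mathcal N_k$ is a pair of adjacent regions $\sigma,\sigma'$ such that $\sigma$ is $k$-stable and $\sigma'$ is not. An input *belongs to the fold* if $p=x^*_\sigma$ lies in $\Omega_\sigma\cap\Omega_{\sigma'}$ and on only one wall. Its *exit orbit* is the singular orbit that starts at $p$ by jumping into $\sigma'$.

For a region $\gamma$ and a node $i\notin L=L(\gamma)$, the function $u\mapsto h_i(x^*_\gamma)$ is affine, with linear part

$$\lambda u=u_i+W_{iL}A[L]^{-1}u_L. \tag{6}$$

Let $\Pi(\gamma,i)$ be the hyperplane of inputs on which this function equals $(x^*_\gamma)_i\in\{0,m_i\}$. An equilibrium is the candidate of every region that contains it. Hence the inputs belonging to a fold form a relatively open subset of such a hyperplane, which we equip with its Lebesgue measure.

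**Proposition 3.4** ***(Cycles or equilibria).*** For every cycle-free $W$ outside a null set, and every $k\le N$:

- $(\mathrm a_k)$ For every fold of $\mathcal N_k$ and almost every input belonging to it, the exit orbit is well defined and stops after finitely many legs.
- $(\mathrm b_k)$ For almost every input, $\mathcal N_k$ has an equilibrium off the walls in a $k$-stable region.

*Proof.* After removing a null set of matrices, we may assume that for all $L$ and all distinct $i,k\notin L$,

$$W_{iL}A[L]^{-1}\text{ has no zero entry},\qquad w_{ik}+W_{iL}A[L]^{-1}W_{Lk}\ne0. \tag{7}$$

All sets below are countable Boolean combinations of semialgebraic sets, so Fubini's theorem applies.

We use induction on $k$, the case $k=0$ being trivial. Fix a fold $(\sigma,\sigma')$ of $\mathcal N_k$ across a wall of node $j$. Let $\Pi$ be its hyperplane, $\lambda$ its normal (6), and $p=x^*_\sigma$.

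*Step 1: The faster folds have generic inputs.* Put $w=W_{[k-1],k}$. Freezing $x_k=\xi$ turns the first $k-1$ equations into $\mathcal N_{k-1}$ with input $u_{[k-1]}+\xi w$.

A *corner* is a point with $f_1=\dots=f_{k-1}=0$ that lies on a wall of some node $i<k$. By (7), the line $\xi\mapsto u_{[k-1]}+\xi w$ meets each hyperplane $\Pi(\gamma,i)$ of $\mathcal N_{k-1}$ at exactly one point $\bar u$. Every corner has the form

$$\big(x^*_\gamma(\bar u),\ \xi\big) \tag{8}$$

for one of these intersections. In particular, there are finitely many corners.

The map $u\mapsto\bar u$ is an affine surjection from $\mathbb R^k$ onto $\Pi(\gamma,i)$. The kernel of its linear part is spanned by $e_k$ and $(w,0)$. The normal $\lambda$ does not vanish on this kernel. Indeed, by (6) and (7), $\lambda e_k\ne0$ if $k\in L(\sigma)\cup\{j\}$, and $\lambda(w,0)\ne0$ otherwise.

The restriction of this map to $\Pi$ is therefore still onto, so it pulls null sets back to null sets. By $(\mathrm a_{k-1})$, for almost every $u\in\Pi$, every exit orbit of $\mathcal N_{k-1}$ that starts at a corner is well defined and finite.

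*Step 2: There are no coincidences away from $p$.* Let $Q$ be the finite set consisting of the corners and the endpoints of all legs of these exit orbits, with $x_k$ frozen. We claim that the following hold for almost every $W$ and almost every input belonging to the fold.

- **(G1)** No equilibrium other than $p$ lies on a wall.
- **(G2)** A corner $q\ne p$ lies on only one wall of the nodes in $[k-1]$, and $q_k\ne p_k$.
- **(G3)** A point $q\in Q\setminus\{p\}$ lies on no wall of node $k$, and $f_k(q)\ne0$ if node $k$ is linear at $q$.

Use $W$ and $y=h(p)$ as coordinates, so that $p=[y]_0^m$ and $u=y-Wp$. Varying $W_i$ with $y$ fixed changes neither $p$ nor the other rows of $(W,u)$. If a point $q\ne p$ is computed from $p$ and those other rows, then it is also unchanged, and

$$h_i(q)=y_i+W_i(q-p). \tag{9}$$

Call $q$ *exceptional* if $i\in Z$ and $q$ differs from $p$ only in coordinate $i$. In that case $h_i(q)=h_i(p)$, so $f_i(q)=p_i-q_i\ne0$. In every other case, (9) is a nonconstant affine function of the free entries of $W_i$. It then avoids the values $0$, $m_i$ and $q_i$ almost everywhere.

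A violation of (G1) or (G2) yields a point $q\ne p$ on a wall of some node $i$, with $f_i(q)=0$. Such a point is not exceptional. It is also given by one of finitely many formulas that do not involve row $i$. Choosing $\gamma$ with $i\notin L(\gamma)$, these formulas are:

- $x^*_\gamma$, for an equilibrium on a wall of $i$;
- formula (8) for $\Pi(\gamma,i')$, for a corner on walls of both $i$ and $i'$;
- $(x^*_\gamma(u_{[k-1]}+p_kw),\,p_k)$, for a corner on a wall of $i$ with $q_k=p_k$.

So (G1) and (G2) hold almost everywhere.

The set $Q$ does not depend on row $k$, so (9) with $i=k$ proves (G3) for nonexceptional points. An exceptional point has $f_k(q)\neq0$ and $h_k(q)=h_k(p)$. It can therefore violate (G3) only if $j=k\in Z$.

In that case $L=L(\sigma)\cap[k-1]$ is nonempty, since otherwise $\pi_k=1$ in both regions of the fold. Move $u$ within $\Pi$ so that $u_{[k-1]}$ moves along $w$, which is possible because $\lambda e_k=1$. Every $\bar u$ stays fixed, and hence so does $q_{[k-1]}$. Meanwhile $p_L$ moves with velocity $A[L]^{-1}W_{Lk}\ne0$. Thus $q_{[k-1]}=p_{[k-1]}$ only on a null set, and (G3) follows.

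*Step 3: No leg of level $k$ ends at $p$.* Suppose the exit orbit is well defined up to such a leg. The leg ends with $f_k=0$, so its region is $k$-stable and must be $\sigma$.

Perturb $u$ so that $x^*_\sigma$ moves slightly across the wall. The line $x^*_\sigma+\mathbb R\rho_k(\sigma)$ now meets the wall at a point $p'$ near $p$, with $f_k(p')\ne0$. At $p'$, rule (C) prescribes a leg with the same region, level and direction as the first leg of the exit orbit. This holds both when that level is below $k$ and when it equals $k$.

By continuity, the perturbed orbit passes through the same sequence of regions and levels. Its last leg lies on the line $x^*_\sigma+\mathbb R\rho_k(\sigma)$, so it ends exactly at $p'$. This is a singular cycle, which contradicts the assumption on $W$.

*Step 4: Proof of $(\mathrm a_k)$.* Consider a leg of level $k$ of the exit orbit. If it ends off the walls, the orbit stops. Otherwise it ends at a wall point $q$, and $q\ne p$ by Step 3. By (G1)–(G3), $q$ lies on a single wall and $f_k(q)\ne0$, so (C) applies.

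The next leg either has level $k$ again or begins an exit orbit of $\mathcal N_{k-1}$ at a corner. The same two possibilities describe the first leg from $p$.

Such an exit orbit of $\mathcal N_{k-1}$ is finite by Step 1, and none of its legs ends at $p$. If it starts at $q\ne p$, this follows from $q_k\ne p_k$. If it starts at $p$, it follows because a well-defined orbit has no leg ending at an equilibrium on a wall.

By (G3), the walls of node $k$ therefore meet this orbit only transversally and in the interior of its legs. Crossing them does not change $\pi_i$ or $\rho_i$ for $i<k$, so rule (C) merely subdivides the legs. At the final point, either node $k$ is not linear and $\pi_k=1$, or $f_k\ne0$ by (G3). Hence (R) starts a new leg of level $k$.

The exit orbit of $\mathcal N_k$ is thus well defined, with finitely many legs between consecutive legs of level $k$. In each region, all legs of level $k$ lie on a single line, so they have finitely many possible endpoints. If the orbit never stopped, some region and endpoint would recur and give a singular cycle. Hence the orbit stops.

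*Step 5: Proof of $(\mathrm b_k)$.* Now let $u$ range over all of $\mathbb R^k$. By $(\mathrm b_{k-1})$ with $x_k=0$, for almost every $u$ there is a point with $f_1=\dots=f_{k-1}=0$ in a $(k-1)$-stable region, off the walls of the nodes in $[k-1]$. Add it to $Q$ and start a leg of level $k$ there.

Step 1 applies because $u\mapsto\bar u$ is onto. The assertions (G1)–(G3), with every reference to $p$ deleted, follow by varying $u_i$ in place of $W_i$. The argument of Step 4 then shows that the orbit stops, and its final point is the required equilibrium. ∎

Propositions 3.3 and 3.4 together give the following.

**Theorem 3.5** ***(Relaxation cycles).*** For almost every $W$, at least one of the following holds.

(i) Some $\mathcal N_k$, for some input, has a stable limit cycle with $\tau_i=\varepsilon^{-i}$ for all small $\varepsilon>0$.

(ii) For almost every $u$, the network (1) has an equilibrium in an $N$-stable region.

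## 4 Limit Cycles from Loss of D-Stability

The equilibrium in Theorem 3.5(ii) need not be stable for the given time constants. We now show that this also leads to a stable limit cycle.

A matrix $X$ is *nested* if its indices can be ordered so that all leading principal minors are positive. It is *D-stable* if $-RX$ is Hurwitz for every positive diagonal matrix $R$. A D-stable matrix has $\det X[U]\ge0$ for every $U$, as one sees by letting $R_{ii}\to0$ for $i\notin U$. So every D-stable principal submatrix of $A$ is a P-matrix.

**Lemma 4.1** ***(Limit cycle from a center).*** Let the matrix $B(\theta)$ and the vector $b(\theta)$ be smooth in $\theta$, and let $c$ be a row vector. Suppose that:

- $B(\theta_*)$ has simple eigenvalues $\pm\mathrm i\omega$ with $\omega>0$, and its other eigenvalues have negative real part;
- the eigenvalue $\mu(\theta)$ through $\mathrm i\omega$ satisfies $\operatorname{Re}\mu'(\theta_*)\ne0$;
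- its left and right eigenvectors at $\theta_*$, normalized by $lr=1$, satisfy $\kappa:=\operatorname{Re}[(lb)(cr)]>0$.

Then, for some $\theta$ arbitrarily close to $\theta_*$, the system

$$\dot z=B(\theta)z-b(\theta)\max\{cz-1,0\} \tag{10}$$

has a stable limit cycle.

*Proof.* Scale $r$ so that $cr=1/2$, keeping $lr=1$. The linear system at $\theta_*$ has the periodic solution $z_0(t)=2\operatorname{Re}(re^{\mathrm i\omega t})$, with $cz_0(t)=\cos\omega t$.

*Step 1: Closing equations.* Let $\psi(t)$ solve $\dot\psi=B\psi-b(c\psi-1)$ with $\psi(0)=z$. For small $\delta$, we solve

$$cz=1,\qquad\frac{c(\psi(\delta)-z)}{\delta}=0,\qquad e^{B(P-\delta)}\psi(\delta)=z \tag{11}$$

for $(z,P,\theta)$. These equations extend smoothly to $\delta=0$, where $(z_0(0),2\pi/\omega,\theta_*)$ is a solution.

Let $(z_1,P_1,\theta_1)$ lie in the kernel of the linearization at this solution. Applying $l$ to the third equation gives

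$$\mathrm i\omega P_1+P\mu'(\theta_*)\theta_1=0,$$

because the cross term with $\bar r$ contains the factor $\int_0^Pe^{-2\mathrm i\omega t}dt=0$. Hence $\theta_1=P_1=0$, and the third equation forces $z_1=2\operatorname{Re}(ar)$ for some $a\in\mathbb C$. The first two equations give $\operatorname{Re}a=0$ and $\omega\operatorname{Im}a=0$. The kernel is trivial, so (11) has a smooth branch of solutions in $\delta$.

*Step 2: The branch solves (10).* For $\delta>0$, let $z(t)$ follow $\psi$ on $[0,\delta]$ and the linear flow on $[\delta,P]$. By (11), $y=cz(t)$ extends to a periodic $C^1$ function with $y(0)=y(\delta)=1$. On each of the two intervals it is $C^2$-close to $\cos\omega t$.

Concavity gives $0<y-1=O(\delta^2)$ on $(0,\delta)$ and $\dot y(0)>0>\dot y(\delta)$. Concavity near both ends of $[\delta,P]$, together with closeness to the cosine, gives $y<1$ on $(\delta,P)$. So $z(t)$ is a periodic solution of (10) with transversal crossings.

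*Step 3: Stability.* Let $l(\theta)$ be the continued left eigenvector. The function $\zeta=l(\theta)z(t)$ is close to $e^{\mathrm i\omega t}$. Integrating $\operatorname{Re}(\dot\zeta/\zeta)$ over one period gives

$$P\operatorname{Re}\mu(\theta)=\int_0^\delta\operatorname{Re}\frac{l(\theta)b}{\zeta}\,(y-1)\,dt=O(\delta^3).$$

Thus $\theta-\theta_*=O(\delta^3)$. The monodromy matrix $e^{B(P-\delta)}e^{(B-bc)\delta}$ therefore has derivative $e^{BP}(P'(0)B-bc)$ at $\delta=0$.

Taking the trace against the spectral projection $rl+\bar r\bar l$ shows that the two multipliers near 1 have sum $2-2\kappa\delta+O(\delta^2)$. One of them equals 1, so the other lies in $(0,1)$. The remaining multipliers stay inside the unit disc. ∎

**Lemma 4.2** ***(Generic crossings).*** For almost every $W$ and every $S$:

(i) If $A[S]$ is not D-stable, then $-RA[S]$ has an eigenvalue with positive real part for a nonempty open set of positive diagonal $R$.

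(ii) For almost every positive diagonal $R$, whenever $-(R-\theta I)A[S]$ has imaginary eigenvalues for some $0<\theta<\min_iR_{ii}$, they form a single simple pair whose real part has nonzero derivative in $\theta$.

*Proof.* The map $(W,R)\mapsto RA[S]$ is a submersion, since $R_{ii}$ supplies the diagonal entry when $i\in Z$.

For (i), let $\mathcal S$ be the set of matrices $X$ such that no $-RX$ has an eigenvalue with positive real part. It is semialgebraic by the Tarski–Seidenberg theorem, so its boundary is null. If $X\in\mathcal S$ is not D-stable, then some $-RX$ has an imaginary eigenvalue, and $X-\eta R^{-1}\notin\mathcal S$ for all $\eta>0$. Hence $X\in\partial\mathcal S$. This boundary is invariant under positive row scaling, so $A[S]$ belongs to it only for a null set of $W$.

For (ii), the nonsingular matrices with exactly one simple imaginary pair form a smooth hypersurface, given locally by $\operatorname{Re}\mu=0$. The other nonsingular matrices with imaginary eigenvalues form a semialgebraic set of codimension at least two. The parametric transversality theorem, with parameters $(W,R)$, and Fubini's theorem give the claim. ∎

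**Theorem 4.3** ***(Hopf-type cycles).*** For almost every $W$, if some principal submatrix of $A$ is nested but not D-stable, then (1) has a stable limit cycle for some $(T,u)$.

*Proof.* Let $S$ be a minimal index set with this property, and restrict the network to $S$. Every proper nested principal submatrix of $A$ is then D-stable, and hence a P-matrix. We find time constants $T(\theta)$ and a node $j$ such that Lemma 4.1 applies to

$$B=-T^{-1}A,\qquad b=e_j/\tau_j,\qquad c=W_j. \tag{12}$$

*Case 1: $A$ is a P-matrix.* All its proper principal submatrices are D-stable. By Lemma 4.2, choose $R$ with distinct entries, satisfying part (ii), such that $-RA$ has an eigenvalue with positive real part. Set $T(\theta)^{-1}=R-\theta I$.

As $\theta\uparrow\min_iR_{ii}$, exactly one row of $B(\theta)$ tends to zero. All eigenvalues but one converge to those of a Hurwitz matrix. The remaining one is real, and it is negative because $\det(-B)>0$. So $B(\theta)$ is Hurwitz near the end of the interval.

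Let $\theta_*$ be the largest value at which $B$ is not Hurwitz. There $B$ has one simple imaginary pair, its other eigenvalues have negative real part, and $\operatorname{Re}\mu'(\theta_*)<0$. Since $B'=I-W$, we have $\mu'=1-lWr$. Therefore

$$\sum_j\operatorname{Re}(l_jW_jr)=1-\operatorname{Re}\mu'(\theta_*)>0.$$

Some term of the sum is positive, and for that $j$ we have $\kappa>0$.

*Case 2: $A$ is not a P-matrix.* Let $j$ be the last index in a nested ordering. Then $A[S\setminus\{j\}]$ is a P-matrix, so every negative principal minor involves $j$. Enlarging such a minor one index at a time, we find $U\ni j$ and $i$ with

$$\det A[U]<0<\det A[U\cup\{i\}].$$

The matrix $A[U\cup\{i\}]$ is nested, with $j$ last, and is not a P-matrix. By minimality, $S=U\cup\{i\}$.

Let $K=S\setminus\{i,j\}$. The $2\times2$ Schur complement $\tilde A$ of $A[K]$ satisfies $\tilde a_{jj}<0<\tilde a_{ii}$ and $\det\tilde A>0$. Take $\tau_j=1/\theta$, $\tau_i=1$, and $\tau_a=\eta$ for $a\in K$. To compute $\kappa$, multiply $W_j$ by an auxiliary factor $g$, so that $\kappa=\partial_g\operatorname{Re}\mu$ at $g=1$.

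As $\eta\to0$, a set of $|K|$ eigenvalues of $B$ is asymptotic to the spectrum of the Hurwitz matrix $-A[K]/\eta$. The other two converge to the eigenvalues of a $2\times2$ matrix with trace

$$-\theta\big(1-g(1-\tilde a_{jj})\big)-\tilde a_{ii}$$

and with positive determinant at $g=1$. The trace vanishes at $g=1$, $\theta=-\tilde a_{ii}/\tilde a_{jj}>0$, and its derivatives in $\theta$ and $g$ are both positive there.

The limiting pair is thus simple and imaginary, and it continues smoothly in $(\eta,\theta,g)$. For small $\eta>0$, the implicit function theorem gives $\theta_*$ with $\operatorname{Re}\mu=0$, $\operatorname{Re}\mu'>0$ and $\kappa>0$.

*Realization.* Set $x^*_j=m_j-s$ and $x^*_a=m_a/2$ for $a\ne j$, and take $u=Ax^*$. In the variable $z=(x-x^*)/s$, the dynamics (1) coincide with (10) and (12) as long as only the upper wall of node $j$ is crossed. For small $s>0$, this holds near the cycle given by Lemma 4.1. ∎

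## 5 LoSE as a Certificate for Limit Cycles

We can now answer Problem 1.

**Theorem 5.1** ***(LoSE implies a stable limit cycle after retuning).*** Fix $N$, $m$ and $Z$. For almost every $W\in\mathcal W$, if (1) has LoSE for some $(T,u)$, then (1) with the same $W$ and $m$ has a stable limit cycle for every $(T',u')$ in a nonempty open set.

*Proof.* Stable limit cycles persist, so it suffices to find one. If Theorem 3.5(i) holds, we are done.

Otherwise Theorem 3.5(ii) holds. Since LoSE is open in $u$, some input has both LoSE for $T$ and an equilibrium in an $N$-stable region $\sigma$. With $L=L(\sigma)$, the matrix $A[L]$ is nested.

By LoSE, $-T^{-1}M_\sigma$ is not Hurwitz. Its eigenvalues are $-1/\tau_i$ for $i\notin L$, together with those of $-T[L]^{-1}A[L]$. Hence $A[L]$ is not D-stable, and Theorem 4.3 applies. ∎

Following [1], an inhibitory matrix $W=-D$, with $D=(d_{ij})$ nonnegative, is *pairwise unstable* if $d_{ij}d_{ji}>(1+d_{ii})(1+d_{jj})$ for all $i\ne j$. Distinct nodes $i_1,\dots,i_t$, with $t\ge3$ and $i_{t+1}=i_1$, form a *valid cycle* if

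$$\prod_{a=1}^t\frac{d_{i_{a+1}i_a}}{1+d_{i_ai_a}}<1 .$$

A valid cycle yields LoSE for some input [1, Theorem 3.10]. We obtain a periodic orbit.

**Corollary 5.2** ***(Valid cycles produce limit cycles).*** For almost every pairwise unstable inhibitory $W\in\mathcal W$ with a valid cycle, and for every ordering of the nodes, there is an input for which (1) has a stable limit cycle with $\tau_i=\varepsilon^{-i}$ for all small $\varepsilon>0$.

*Proof.* Take $u_i<0$ off the valid cycle. On it, take $0<u_i<m_i$ with

$$u_{i_{a+1}}>\frac{d_{i_{a+1}i_a}}{1+d_{i_ai_a}}\,u_{i_a}\qquad\text{for all }a.$$

By validity, these conditions define a nonempty open set of inputs.

At an equilibrium, $h_i\le u_i<m_i$, so no node is saturated. If at most one node were linear, the equilibrium would be $0$ or $e_{i_a}u_{i_a}/(1+d_{i_ai_a})$. In both cases some inactive node would have $h_i>0$, which is impossible.

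Hence every region containing an equilibrium has at least two linear nodes. The first two give a negative leading minor, so the region is not $N$-stable. Theorem 3.5(ii) fails for every ordering, and (i) holds. ∎

Sparse matrices form a null subset of $\mathcal W$, so Theorem 5.1 does not cover them directly. It does cover almost all of their small perturbations.

**Corollary 5.3** ***(Arbitrary matrices, up to small perturbations).*** Let $W\in\mathcal W$ be arbitrary. Suppose that, for some $(T,u)$, the matrix $-T^{-1}M_\sigma$ has an eigenvalue with positive real part whenever $\Omega_\sigma$ contains an equilibrium. Then almost every $W'$ in a neighborhood of $W$ in $\mathcal W$ has a stable limit cycle for some input and time constants.

*Proof.* Equilibria lie in the compact box $[0,m]$, and the regions are defined by non-strict inequalities. So for $W'$ near $W$, every region that contains an equilibrium for $W'$ also contains one for $W$. The matrix of such a region remains unstable. Thus $W'$ has LoSE, and Theorem 5.1 applies. ∎

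Both mechanisms occur already in inhibitory networks. In Corollary 5.2, no principal submatrix of size two or more is nested, so only Section 3 applies.

For an example of the other kind, let $W=-3C$, where $C$ is a cyclic permutation matrix of size three. Then $A$ is a P-matrix, so every region is $3$-stable, but $A$ has two eigenvalues with real part $-1/2$. With $m=(1,1,1)$, $u=(2,2,2)$ and $T=I$, the unique equilibrium $(\tfrac12,\tfrac12,\tfrac12)$ is unstable. For almost all nearby matrices, the cycle comes from Section 4. This example also shows that the P-matrix condition in [1, Theorem 3.5] does not exclude LoSE. We have not used that statement.

## 6 Conclusions and Future Work

For almost every synaptic matrix of any size, the ability to lose all stable equilibria implies the ability to sustain a robust periodic rhythm under suitable inputs and time constants. The rhythm is either a relaxation oscillation or a cycle born from a linear center.

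The theorem does not assert a cycle at the original input and time constants, or with equal time constants. The cycle may be confined to a subnetwork and may coexist with stable equilibria. The exceptional set of matrices is not explicit.

Two questions remain open. The first is whether the input can be kept fixed, with only the time constants retuned. The second is whether the theorem holds for almost all weights on each prescribed sparse graph, where condition (7) can fail.
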